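\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\De}{\Delta}
\newcommand{\la}{\lambda}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfx}{\mathbf{x}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A short proof of the rate $n^{-1/2}$]{A Short Proof of the Rate $n^{-1/2}$ in the Semicircular Law under Fourth Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof that the empirical spectral distribution of an $n\times n$ Wigner matrix is within Kolmogorov distance $O_p(n^{-1/2})$ of the semicircular law, provided that the off-diagonal entries have variance one and uniformly bounded fourth moments, and the diagonal entries have uniformly bounded variances. This contains the theorem that Bai, Hu, Pan and Zhou proved under a sixth moment condition.
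\end{abstract}

\keywords{convergence rate, Wigner matrix, semicircular law, spectral distribution}

\maketitle

\section{Introduction and the result.}

By a Wigner matrix we mean a random Hermitian matrix $\bfW_n=n^{-1/2}(x_{ij})_{i,j=1}^n$ in which the variables $x_{ij}$, $i\le j$, are independent and centered. The off-diagonal entries may be real or complex, and the law of $x_{ij}$ may depend on $i$, $j$ and $n$. If $\la_1,\dots,\la_n$ are the eigenvalues of $\bfW_n$, its empirical spectral distribution (ESD) is
\[
F^{\bfW_n}(x)=\frac1n\sum_{j=1}^n I(\la_j\le x).
\]
The semicircular law, which goes back to Wigner \cite{Wigner}, says that for entries of variance one, and under mild further conditions, the ESD approaches the distribution function $F$ with density
\[
\frac1{2\pi}\sqrt{4-x^2},\qquad x\in[-2,2].
\]

With $\|h\|=\sup_x|h(x)|$, the speed of this convergence is measured by
\[
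\De_n=\|\E F^{\bfW_n}-F\|\qquad\text{and}\qquad \De_p=\|F^{\bfW_n}-F\|.
\]
For bounded fourth moments, Bai \cite{Bai} obtained $\De_n=O(n^{-1/4})$, and Bai, Miao and Tsay \cite{BMT} obtained $\De_p=O_p(n^{-1/4})$. G\"otze and Tikhomirov \cite{GT03} proved $\De_n=O(n^{-1/2})$ with four moments and $\De_p=O_p(n^{-1/2})$ with twelve. Bai, Hu, Pan and Zhou \cite{BHPZ} lowered twelve to six. Their proof truncates the entries and expands the variance of the Stieltjes transform into more than a dozen terms. It takes from \cite{BS,GT03} the bound on $\De_n$, bounds for the central moments of the Stieltjes transform, and stability estimates.

Faster rates have since been derived, by much longer arguments, from local semicircular laws. For real entries of variance one, G\"otze and Tikhomirov \cite{GT14} showed that $\De_p=O(n^{-1}\log^5n)$ with high probability when all entries have bounded eighth moments. G\"otze, Naumov and Tikhomirov \cite[Corollary 1.5]{GNT} obtained $O(n^{-1}\log^{12}n)$ when all entries have bounded fourth moments.

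The purpose of this note is to prove the theorem of \cite{BHPZ} simply and from first principles. We use no truncation, no earlier bound on $\De_n$, and no continuity or induction argument in the spectral parameter. The edges $\pm2$ need no separate treatment. The argument gives the following more general statement.

\begin{theorem}\label{th1}
Let $\bfW_n$ be a Wigner matrix and let $K\ge2$. Suppose that
\begin{itemize}
\item $\E x_{ij}=0$ for $1\le i\le j\le n$,
\item $\E|x_{ij}|^2=1$ and $\E|x_{ij}|^4\le K$ for $1\le i<j\le n$,
\item $\E x_{ii}^2\le K$ for $1\le i\le n$.
\end{itemize}
Then
\begin{equation}\label{main}
\bigl(\E\De_p^2\bigr)^{1/2}\le25\sqrt{K/n}.
\end{equation}
In particular, $\De_p=O_p(n^{-1/2})$ if $K$ does not depend on $n$.
\end{theorem}

\begin{remark}
Theorem 1.1 of \cite{BHPZ} assumes the same centering and off-diagonal variances, together with $\E x_{ii}^2=\sigma^2$, bounded third moments on the diagonal, and $M:=\sup_n\sup_{i<j}\E|x_{ij}|^6<\infty$. It follows from Theorem \ref{th1} with $K=\max(2,\sigma^2,M^{2/3})$.
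\end{remark}

Section 2 contains a smoothing inequality, Section 3 the proof of Theorem \ref{th1}, and Section 4 three standard lemmas with their proofs.

\section{The main tool}

For a distribution function $H$ and $z=u+iv$ with $v>0$, let $s_H(z)=\int(\la-z)^{-1}dH(\la)$ be the Stieltjes transform, and put $s=s_F$. The next lemma bounds $\|H-F\|$ by integrals over finitely many vertical half-lines.

\begin{lemma}\label{smooth}
Let $0<v_0\le1$ and $T=v_0\mathbb Z\cap[-2-4v_0,\,2+4v_0]$, a set of at most $13/v_0$ points. Every distribution function $H$ satisfies
\[
\|H-F\|\le5v_0+\frac2\pi\max_{u\in T}\int_{v_0}^\infty|s_H(u+iv)-s(u+iv)|\,dv.
\]
\end{lemma}

\begin{proof}
Put $h=H-F$ and $g(u)=\E h(u+v_0Y)$, where $Y$ is a standard Cauchy variable. Since
\begin{align*}
\P(\la\le u+v_0Y)&=\frac12-\frac1\pi\arctan\frac{\la-u}{v_0}\\
&=\frac12-\frac1\pi\int_{v_0}^\infty\Re\frac1{\la-u-iv}\,dv,
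\end{align*}
and the integral of the absolute value of the integrand is at most $\pi/2$, Fubini's theorem gives
\begin{equation}\label{g}
g(u)=-\frac1\pi\int_{v_0}^\infty\Re\bigl(s_H(u+iv)-s(u+iv)\bigr)\,dv.
\end{equation}

As $H$ is monotone, $F(-2)=0$ and $F(2)=1$, we have $\|h\|=\sup_{|x|\le2}|h(x)|$. Fix $x\in[-2,2]$. If $h(x)\ge0$, choose $u\in T\cap[x+3v_0,x+4v_0]$. The event $|Y|\le3$ has probability $p=\frac2\pi\arctan3>\frac34$. On this event $x\le u+v_0Y\le x+7v_0$, and hence $h(u+v_0Y)\ge h(x)-7v_0/\pi$, because $H$ is nondecreasing and $F'\le1/\pi$. Therefore
\[
|g(u)|\ge p|h(x)|-7v_0/\pi-(1-p)\|h\|.
\]
If $h(x)<0$, the same bound follows with $u\in T\cap[x-4v_0,x-3v_0]$. Taking the supremum over $x$ gives $\max_T|g|\ge\frac12\|h\|-7v_0/\pi$. Now use \eqref{g} and $14/\pi<5$.
\end{proof}

Smoothing with the Cauchy kernel is the idea behind Bai's inequality \cite{Bai}, and the use of vertical integrals comes from G\"otze and Tikhomirov \cite{GT03}. They also discretize the real part in \cite[Section 3.2]{GT14}, with $n^4$ points and moments of order $\log n$. Our set $T$ will have only $O(n^{1/2})$ points, and so second moments will be enough.

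\section{The proof of Theorem \ref{th1}.}

Set $v_0=4\sqrt{K/n}$. Since $\De_p\le1$, we may assume $v_0\le1$. In this section $z=u+iv$ with $u\in\mathbb R$ and $v\ge v_0$, and
\begin{gather*}
\bfG=(\bfW_n-z\bfI)^{-1},\qquad s_n=s_{F^{\bfW_n}}(z)=n^{-1}\tr\bfG,\\
m=\E s_n,\qquad \theta=\frac K{nv^2}\le\frac1{16}.
\end{gather*}
We first deduce the theorem from the following lemma.

\begin{lemma}\label{l1}
Under the hypotheses of Theorem \ref{th1}, for all $u\in\mathbb R$ and $v\ge v_0$,
\[
|m-s|\le\frac{4K}{nv^2}\qquad\text{and}\qquad\E|s_n-m|^2\le\frac{16K}{n^2v^3}.
\]
\end{lemma}

Indeed, the first bound gives $\int_{v_0}^\infty|m-s|\,dv\le4K/(nv_0)=\sqrt{K/n}$ for every $u$. Let $J_u=\int_{v_0}^\infty|s_n-m|\,dv$. By the second bound and Minkowski's inequality, $(\E J_u^2)^{1/2}\le8\sqrt K/(n\sqrt{v_0})$. Consequently
\[
\E\max_{u\in T}J_u^2\le\sum_{u\in T}\E J_u^2\le\frac{13}{v_0}\cdot\frac{64K}{n^2v_0}=\frac{52}n\le\frac{36K}n.
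\]
Lemma \ref{smooth} now yields
\[
\bigl(\E\De_p^2\bigr)^{1/2}\le\Bigl(20+\frac2\pi(1+6)\Bigr)\sqrt{K/n}\le25\sqrt{K/n},
\]
which is \eqref{main}. The last assertion of the theorem follows by Chebyshev's inequality.

To prove Lemma \ref{l1} we approximate the diagonal entries of $\bfG$ twice by a quantity of the form $-1/w$, first with a random $w$ and then with a nonrandom one. Each time the mean error is at most a small multiple of $\Im w/|w|^2$. This is the imaginary part of $-1/w$ itself, so the error can be absorbed without any prior information on $w$.

\subsection{Standard identities and a preliminary lemma}

Let $\bfW_{n,k}$ be $\bfW_n$ without its $k$th row and column, and let $\E_k$ be conditional expectation given $\bfW_{n,k}$. Write $\bfG_k=(\bfW_{n,k}-z\bfI)^{-1}$, $\bfa_k=(x_{jk})_{j\ne k}$, and
\begin{align*}
q_k&=z-n^{-1/2}x_{kk}+n^{-1}\bfa_k^*\bfG_k\bfa_k,& q_k'&=1+n^{-1}\bfa_k^*\bfG_k^2\bfa_k,\\
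d_k&=\E_kq_k=z+n^{-1}\tr\bfG_k,& d_k'&=1+n^{-1}\tr\bfG_k^2.
\end{align*}
The primes are derivatives in $z$. Schur's formula reads $\det(\bfW_n-z\bfI)=-q_k\det(\bfW_{n,k}-z\bfI)$. By Cramer's rule and by logarithmic differentiation, respectively,
\begin{equation}\label{schur}
\beta_k:=(\bfG)_{kk}=-\frac1{q_k},\qquad \xi_k:=\tr\bfG_k-\tr\bfG=\frac{q_k'}{q_k}.
\end{equation}
The spectral theorem gives
\[
\Im q_k=v\bigl(1+n^{-1}\bfa_k^*\bfG_k\bfG_k^*\bfa_k\bigr),\qquad
\Im d_k=v\bigl(1+n^{-1}\tr\bfG_k\bfG_k^*\bigr),
\]
and also $|\bfa_k^*\bfG_k^2\bfa_k|\le\bfa_k^*\bfG_k\bfG_k^*\bfa_k$. Thus $v|q_k'|\le\Im q_k$, and
\begin{equation}\label{triv}
\Im q_k\ge v,\qquad\Im d_k\ge v,\qquad|\xi_k|\le1/v.
\end{equation}
Finally, $x_{kk}$, $\bfa_k$ and $\bfW_{n,k}$ are independent, and $\bfG_k$ has operator norm at most $1/v$. So Lemma \ref{quad} gives
\begin{align}
\E_k|q_k-d_k|^2&\le\frac Kn+\frac K{n^2}\tr\bfG_k\bfG_k^*=\theta v\,\Im d_k,\label{q}\\
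\E_k|q_k'-d_k'|^2&\le\frac K{n^2v^2}\tr\bfG_k\bfG_k^*\le\frac\theta v\,\Im d_k.\label{qq}
\end{align}

The next lemma refines an argument of Shcherbina \cite[Proposition 2]{Sh}, from which we take the martingale step and the identity \eqref{dec}. The additional step is \eqref{absorb}. Under sixth moments, a variance bound of order $n^{-2}v^{-3}$ is also contained in \cite[Lemma 8.7]{BS}.

\begin{lemma}\label{l2}
Under the hypotheses of Theorem \ref{th1}, for all $u\in\mathbb R$ and $v\ge v_0$,
\[
\E|s_n-m|^2\le\frac{8\theta}{nv}\,\Im m.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{inv} conditionally on $\bfW_{n,k}$, with $Z=q_k$ and $w=d_k$. By \eqref{q},
\[
\Bigl|\E_k\beta_k+\frac1{d_k}\Bigr|\le\theta\,\frac{\Im d_k}{|d_k|^2}.
\]
Since $\Im(1/d_k)=-\Im d_k/|d_k|^2$ and $\theta\le1/2$, taking imaginary parts shows that
\begin{equation}\label{absorb}
\frac{\Im d_k}{|d_k|^2}\le2\,\E_k\Im\beta_k.
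\end{equation}
Next, $q_k'=\xi_kq_k$ implies
\begin{equation}\label{dec}
\xi_k-\frac{d_k'}{d_k}=\frac{(q_k'-d_k')-\xi_k(q_k-d_k)}{d_k}.
\end{equation}
Hence, by \eqref{triv}--\eqref{absorb},
\[
\E_k\Bigl|\xi_k-\frac{d_k'}{d_k}\Bigr|^2\le\frac{4\theta}v\,\frac{\Im d_k}{|d_k|^2}\le\frac{8\theta}v\,\E_k\Im\beta_k.
\]
Use Lemma \ref{es} with $f=\tr\bfG$ and $f_k=\tr\bfG_k-d_k'/d_k$, for which $f_k-f=\xi_k-d_k'/d_k$. We get
\[
n^2\,\E|s_n-m|^2\le\frac{8\theta}v\sum_{k=1}^n\E\Im\beta_k=\frac{8\theta n}v\,\Im m.\qedhere
\]
\end{proof}

\subsection{The proof of Lemma \ref{l1}}

Put $w=z+m$, so that $\Im w=v+\Im m$ with $\Im m>0$. By \eqref{schur},
\[
d_k-w=(s_n-m)+\xi_k/n.
\]
Since $|\xi_k|/n\le1/(nv)\le\theta v$, it follows that
\begin{equation}\label{first}
|\E q_k-w|=|\E d_k-w|\le\theta v\le\theta\,\Im w.
\end{equation}
Lemma \ref{l2} likewise gives $\E|s_n-m|^2\le8\theta^2v\,\Im m$. As $d_k=\E_kq_k$, we obtain from \eqref{q} and \eqref{first}
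\begin{align}
\E|q_k-w|^2&=\E|q_k-d_k|^2+\E|d_k-w|^2\notag\\
&\le\theta v(\Im w+\theta v)+16\theta^2v\,\Im m+2\theta^2v^2\notag\\
&\le(1+16\theta)\,\theta v\,\Im w\le2\theta v\,\Im w.\label{second}
\end{align}
Apply Lemma \ref{inv} to $Z=q_k$ once more, now unconditionally, and insert \eqref{first} and \eqref{second}. Averaging over $k$, with $m=-n^{-1}\sum_k\E(1/q_k)$, we find
\begin{equation}\label{sc}
\Bigl|m+\frac1w\Bigr|\le3\theta\,\frac{\Im w}{|w|^2}.
\end{equation}

Both assertions follow from \eqref{sc}. Taking imaginary parts as before,
\[
(1-3\theta)\frac{\Im w}{|w|^2}\le\Im m\le\Im w,
\]
so $|w|\ge\sqrt{1-3\theta}\ge3/4$. Then \eqref{sc} gives $|m|\le(1+3\theta)/|w|\le2$, and Lemma \ref{l2} yields
\[
\E|s_n-m|^2\le\frac{16\theta}{nv}=\frac{16K}{n^2v^3}.
\]
For the mean, recall that the transform of the semicircular law satisfies $s^2+zs+1=0$ and $\Im s>0$. The first fact gives the usual factorization $mw+1=(m-s)(w+s)$, and the second gives $|w+s|\ge\Im w$. Thus, by \eqref{sc},
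\[
|m-s|=\frac{|w|}{|w+s|}\Bigl|m+\frac1w\Bigr|\le\frac{3\theta}{|w|}\le4\theta=\frac{4K}{nv^2}.
\]
This proves Lemma \ref{l1}, and with it Theorem \ref{th1}.\qed

\section{Basic lemmas}

The three facts below are well known. The first is the second-order expansion commonly applied to diagonal resolvent entries, as in \cite{Bai}. The second is the case $p=2$ of \cite[Lemma B.26]{BS} with an explicit constant. The third is a form of the Efron--Stein inequality \cite{ES}.

\begin{lemma}\label{inv}
Let $Z$ be a square integrable complex random variable with $\Im Z\ge v>0$, and let $w\ne0$ be a complex number. Then
\[
\Bigl|\E\frac1Z-\frac1w\Bigr|\le\frac{|\E Z-w|+v^{-1}\E|Z-w|^2}{|w|^2}.
\]
\end{lemma}

\begin{proof}
Use $|Z|\ge v$ after taking expectations in
\[
\frac1Z-\frac1w=-\frac{Z-w}{w^2}+\frac{(Z-w)^2}{w^2Z}.\qedhere
\]
\end{proof}

\begin{lemma}\label{quad}
Let $\bfx=(x_j)$ have independent complex entries with $\E x_j=0$, $\E|x_j|^2=1$ and $\E|x_j|^4\le K$, where $K\ge2$. For every nonrandom square matrix $\bfA=(A_{jl})$ of matching size,
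\[
\E|\bfx^*\bfA\bfx-\tr\bfA|^2\le K\tr\bfA\bfA^*.
\]
\end{lemma}

\begin{proof}
Write
\[
\bfx^*\bfA\bfx-\tr\bfA=\sum_jA_{jj}(|x_j|^2-1)+\sum_{j<l}\bigl(A_{jl}\bar x_jx_l+A_{lj}\bar x_lx_j\bigr).
\]
Each summand has mean zero in each variable that it involves. Of any two distinct summands, one involves a variable that the other does not. The summands are therefore orthogonal in $L^2$. Their second moments are at most $K|A_{jj}|^2$ and $2|A_{jl}|^2+2|A_{lj}|^2$, respectively.
\end{proof}

\begin{lemma}\label{es}
Let $f$ be a bounded measurable complex function of $\bfW_n$, and for each $k$ let $f_k$ be such a function of $\bfW_{n,k}$. Then
\[
\E|f-\E f|^2\le\sum_{k=1}^n\E|f-f_k|^2.
\]
\end{lemma}

\begin{proof}
Let $P_k$ be conditional expectation given $\{x_{jl}:j\le l\le k\}$, with $P_0=\E$. The operators $P_k-P_{k-1}$ are orthogonal projections in $L^2$ with mutually orthogonal ranges. Since $f_k$ does not involve $x_{1k},\dots,x_{kk}$, independence gives $P_kf_k=P_{k-1}f_k$. Hence
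\[
f-\E f=\sum_{k=1}^n(P_k-P_{k-1})(f-f_k),
\]
and the claim follows on taking squared $L^2$ norms.
\end{proof}

\end{document}
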